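\documentclass[final]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newcommand{\BS}{\mathbb S^{d-1}}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Consensus-Based Optimization on the Sphere: A Sharp Noise Window for Convergence to Global Minimizers from Arbitrary Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the consensus-based optimization algorithm on the sphere of Fornasier, Huang, Pareschi and S\"unnen. Their convergence theorem requires well-prepared initial data, and its error is small only if the number of particles grows and the time step shrinks. We remove all three requirements in an explicit window of the noise strength. The time step is fixed, and the number of particles is independent of the accuracy, of the initial datum and of the local minima of the objective. From every configuration that is not already a consensus, all particles gather near one global minimizer, which need not be unique. The mean square error is polynomially small in the inverse temperature $\alpha$ at every iteration after a polynomial burn-in time. For nondegenerate minimizers the exponents do not depend on the dimension, and the window tends to $(d-3)\sigma^2<2\lambda<(d-2)\sigma^2$ for small steps. Both ends of this window are sharp: with less noise the particles can freeze anywhere, and with more noise they do not concentrate. The proof uses no mean-field limit.
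\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Derivative-free optimization and premature convergence}

Many derivative-free methods let a population of agents search at a scale set by its own spread. The search then refines itself automatically, but a population that contracts at a wrong place may never leave it. The usual theoretical remedy is to take so many agents that some of them find the right basin before the contraction is over. We show that one such method, with no modification, recovers from every premature contraction if its noise is suitably tuned.

\subsection{Consensus-based optimization}

Consensus-based optimization (CBO) was introduced in \cite{PTTM} and analyzed for well-prepared data in \cite{CCTT}. In Euclidean space, Fornasier, Klock and Riedl \cite{FKR} proved global convergence when the minimizer is unique and lies in the support of the initial law. For the mean-field equation the support condition was removed in \cite{FS,Sun}. Bonandin, Riedl and Veneruso \cite{BRV} obtained a mean square estimate for the algorithm itself. It contains terms of order $\Delta t$ and $N^{-1}$, where $N$ is the number of particles, with constants depending on $\alpha$ and on the time horizon.

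Bianchi, Dragomir and Priser \cite{BDP} proved an estimate for all large times. It concerns a unique minimizer and a modified scheme, with clipping, additive noise and vanishing steps, and it needs $N$ large depending on $\alpha$. Direct analyses at fixed $N$, such as \cite{HJK,HHK}, prove consensus, and they locate the limit for suitably prepared data. On manifolds, Huang, Kim and Park \cite{HKP} proved mean-field convergence for an intrinsic model localized to a geodesic ball.

\subsection{Consensus-based optimization on the sphere}

Let $d\ge2$ and let $\EE:\BS\to\RR$ be continuous, with set of global minimizers $\MM$. We normalize $\min\EE=0$, which does not affect the algorithm. The uniform probability measure on $\BS$ is denoted by $\mu$. For a drift $\lambda$, a noise strength $\sigma$ and a step $\Delta t$ we set
\[
a=1-\lambda\Delta t,\qquad b=\sigma\sqrt{\Delta t},
\]
and we always assume $0\le a<1$ and $0<2(d-1)b^2<1$. The projected Euler--Maruyama scheme of Fornasier, Huang, Pareschi and S\"unnen \cite[Algorithm 1]{FHPS} is
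\begin{equation}\label{scheme}
V^i_{n+1}=\Psi(V^i_n,m_n,\xi^i_n),\qquad
m_n=\frac{\sum_{j=1}^N e^{-\alpha\EE(V_n^j)}V_n^j}{\sum_{j=1}^N e^{-\alpha\EE(V_n^j)}},\qquad i=1,\dots,N.
\end{equation}
Here the $\xi_n^i$ are independent standard Gaussian vectors in $\RR^d$, and $\Psi(v,m,\xi)=\tilde v/|\tilde v|$ with
\[
\tilde v=\Big(1-\tfrac{(d-1)b^2}{2}|v-m|^2\Big)v+P(v)\big((1-a)m+b|v-m|\xi\big),\qquad P(v)=I-vv^T.
\]
We write $\bar V_n=\frac1N\sum_iV_n^i$ and $D_n=\max_{i,j}|V_n^i-V_n^j|$. A configuration with $D_0=0$ never moves, so we consider only $D_0>0$.

The main theorem of \cite{FHPS} gives, at one prescribed iteration $n_*$,
\begin{equation}\label{old}
\E|\bar V_{n_*}-v^*|^2\le C_1\Delta t+C_2N^{-1}+C_3\epsilon^2\quad\text{for some }v^*\in\MM.
\end{equation}
It assumes $\EE\in C^2$, the inverse continuity property stated below, and well-preparation. The last condition requires, among other things, that the initial variance and $\sigma^2/\lambda$ be exponentially small in $\alpha$. The authors conjecture in \cite[Section 5]{FHPS} that well-preparation can be dispensed with.

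\subsection{Main result and sketch of its proof}

\begin{assu}\label{assu}
There are $L,C_0,C_0',\beta>0$ and $\gamma,h_*\in(0,1]$ such that
\begin{enumerate}
\item $\EE$ is $L$-Lipschitz;
\item $\dist(v,\MM)\le C_0\EE(v)^\beta$ for all $v\in\BS$ (inverse continuity);
\item $\mu(\EE^{-1}(I))\le C_0'|I|^\gamma$ for every interval $I\subset[0,h_*]$.
\end{enumerate}
\end{assu}

Item 3 excludes plateaus near the minimal value. For nonconstant $\EE\in C^k$ with $k\ge1/\beta$ it follows from item 2, with $\gamma=1/k$ (Lemma \ref{lem:smooth}). We call a Lipschitz objective \emph{nondegenerate} if $d\ge3$, $\MM$ is finite, and $\EE$ is $C^2$ near $\MM$ with positive definite Hessian on $\MM$. In this case we can and do take $\beta=1/2$ and $\gamma=1$ (Lemma \ref{lem:nondeg}).

The parameters enter through the random variable
\[
A=|a\mathbf u+b\zeta|,\qquad \zeta\sim N(0,I_{d-1}),\quad \mathbf u\in\RR^{d-1},\ |\mathbf u|=1.
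\]
To first order, $A$ is the factor by which one step multiplies the distance of a particle from a nearby consensus point. Our condition is
\begin{equation}\label{window}
\E\log A<0<\log\E A^\gamma .
\end{equation}
By strict convexity, it means that $\E A^s=1$ for a unique $s\in(0,\gamma)$.

\begin{theorem}\label{main}
Let $\gamma\in(0,1]$ and assume \eqref{window}. There is $N_0=N_0(d,a,b,\gamma)$ with the following property. For every $N\ge N_0$ and every $\EE$ satisfying Assumption \ref{assu} with exponent $\gamma$, there are $C,\kappa>0$ such that, for all $\alpha\ge1$ and all initial configurations with $D_0>0$,
\begin{equation}\label{new}
\E\Big[\min_{v^*\in\MM}\ \max_{1\le i\le N}|V_n^i-v^*|^2\Big]\le C\alpha^{-\kappa}
\qquad\text{for all } n\ge\alpha^\gamma+C\log\frac4{D_0}.
\end{equation}
The exponent $\kappa$ depends only on $s,\gamma,\beta,d$. If $\EE$ is nondegenerate, it depends only on $s$.
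\end{theorem}

The same bound follows for $\E\dist(\bar V_n,\MM)^2$ and $\E\dist(m_n,\MM)^2$. The next theorem shows that for $\gamma=1$ neither end of \eqref{window} can be moved. For a Borel set $B$, let $\tau_B$ be the first time at which some particle lies in $B$. Note that $\dist(\bar V_n,\MM)\ge1-|\bar V_n|$.

\begin{theorem}\label{sharp}
In each case below there are $N_0,c,C>0$ such that the assertion holds for all $N\ge N_0$, $L\ge0$, $L$-Lipschitz $\EE$, $\alpha>0$ and $D_0>0$. The number $N_0$ depends only on $d,a,b$ (and $p$), while $c,C$ also depend on $N$.
\begin{enumerate}
\item[(i)] Let $\E A<1$ and $\epsilon\in(0,1)$. If $D_0\le c\epsilon^2/(1+\alpha L)$, then with probability at least $1-\epsilon$ all particles converge to a common point within distance $\epsilon$ of $V_0^1$.
\item[(ii)] Let $\E A>1$, and take $p\in(0,1)$ with $\E A^p>1$. For every Borel set $B$,
\[
\E\tau_B\le C\log\frac4{D_0}+C\frac{(1+\alpha L)^p}{\mu(B)}.
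\]
Moreover, $\limsup_n\E(1-|\bar V_n|)^2\ge c(1+\alpha L)^{-p}$.
\item[(iii)] Let $\E\log A>0$. Then $\limsup_n\E(1-|\bar V_n|)^2\ge c$.
\end{enumerate}
\end{theorem}

Complete proofs are given in Sections \ref{sec:scheme}--\ref{sec:aux}. We first outline the argument for Theorem \ref{main}.

\begin{proof}[Sketch of the proof]
Fix $s<p<\gamma$. An inequality for positive definite kernels shows that $\sum_{i,j}|V_n^i-V_n^j|^p$ grows in expectation while the swarm is small, whatever the weights are. Hence the swarm reaches any set $B$ before the clock $\sum_nD_n^p$ has advanced by $C/\mu(B)$ on average.

This is useful only if the clock does not stop. Below the scale $1/\alpha$ the weights are almost equal, so one particle at distance $R$ shakes the consensus point by about $R/N$. The other particles are then at least about that far from it. Since $N(R/N)^p\gg R^p$ for $p<1$, no particle dominates the sum, and growth in expectation becomes growth of the logarithm. Thus the diameter is pushed back up to order $1/\alpha$.

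The lowest energy in the swarm can increase appreciably only if two distant particles have almost the same energy. The probability of this per step is roughly $\alpha^{-\gamma}$, whereas improvements occur at a rate of at least roughly $\alpha^{-p}$. So the best particle is near $\MM$ with high probability. Finally, $\E\log A<0$ makes the others follow it.
\end{proof}

\subsection{Discussion}

\emph{Comparison with \eqref{old}.} Estimate \eqref{new} has no discretization term and no mean-field term, and it holds at all late iterations. Accuracy $\epsilon$ is reached by raising $\alpha$ alone, with a number of evaluations of $\EE$ that is polynomial in $1/\epsilon$. The swarm may start inside a small neighborhood of a spurious local minimizer. To our knowledge, no earlier result for CBO gives arbitrary accuracy from arbitrary data with fixed $N$ and $\Delta t$.

For i.i.d.\ initial data with bounded density we have $\PP(D_0\le u)\le Cu$, so the error bound in \eqref{new} holds for $n\ge C\alpha^\gamma$. This confirms the conjecture of \cite{FHPS} in the window \eqref{window}. It includes even objectives with uniform initialization. In that case the mean-field consensus point is $0$ and the uniform law is stationary, so the mean-field solution itself does not converge to a minimizer.

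\emph{The window.} Taylor expansion gives, as $\Delta t\to0$,
\begin{align*}
\E\log A&=\tfrac12\big((d-3)\sigma^2-2\lambda\big)\Delta t+o(\Delta t),\\
\log\E A^\gamma&=\tfrac\gamma2\big((d-3+\gamma)\sigma^2-2\lambda\big)\Delta t+o(\Delta t).
\end{align*}
Hence \eqref{window} holds for all small $\Delta t$ if
\[
(d-3)\sigma^2<2\lambda<(d-3+\gamma)\sigma^2 .
\]
Well-prepared parameters satisfy $(d-1)\sigma^2<\lambda$, and hence $\E A^2<1$. They fall under Theorem \ref{sharp}(i), so in that regime some condition on the initial configuration is necessary.

\emph{Limitations.} The window has relative width of order $1/d$, and we do not track the dependence of $N_0$ and $C$ on $d$. We do not optimize $\kappa$, although Theorem \ref{sharp}(ii) rules out superpolynomial decay in $\alpha$. The objectives allowed in \cite{FHPS} are covered if they are nonconstant and of class $C^{\lceil1/\beta\rceil}$. For the others, item 3 is an additional hypothesis. It cannot simply be deleted: by Theorem \ref{sharp}(ii) with $L=0$, estimate \eqref{new} fails for constant $\EE$. The bound on $\E\tau_B$ does not use item 3.

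\emph{Related ideas.} The equation $\E A^s=1$ defines the tail index of Kesten \cite{Kes}. Heavy tails produced by multiplicative noise were proposed as an exploration mechanism in \cite{HM}. Almost sure stability and Lyapunov exponents have been studied for particle swarm optimization \cite{EJH}, for CBO \cite{GHN}, and for a related consensus process \cite{CV}. The use of small negative moments to keep a process away from an unstable invariant set is classical, see \cite{BS}. The Fourier representation in Lemma \ref{lem:pd} is the one behind energy distances \cite{SR}.

\subsection{Organization of the paper}

Section \ref{sec:scheme} describes one step of the scheme and its behavior near consensus. Section \ref{sec:global} proves both theorems from a few lemmas, which are proved in Section \ref{sec:aux}.

\section{The Numerical Scheme}\label{sec:scheme}

We write $\E_n$ and $\PP_n$ for conditioning on the noise used before time $n$, and put $\Xi_n=1+\max_i|\xi_n^i|$. Constants $c,C>0$ may change from line to line. They never depend on $\alpha$, on the time or on the configuration. Dependence on $\EE$ is announced where it is allowed.

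\subsection{One step of the scheme}

\begin{lemma}\label{lem:step}
Let $v\in\BS$, $|m|,|m'|\le1$ and $r=|v-m|$.
\begin{enumerate}
\item[(a)] $|\Psi(v,m,\xi)-\Psi(v,m',\xi)|\le C(1+|\xi|)|m-m'|$. In particular, $|\Psi(v,m,\xi)-v|\le C(1+|\xi|)r$.
\item[(b)] If $r>0$, then $\Psi(v,m,\xi)$ has a density $\psi$ with respect to $\mu$, and $\psi(w)\le Cr^{1-d}e^{-|w-v|/r}$.
\item[(c)] If $r>0$, $\la w,v\ra\ge1/4$ and $|w-v|\le Kr$, then $\psi(w)\ge c_Kr^{1-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient $\chi=1-(d-1)b^2r^2/2$ is at least $1-2(d-1)b^2>0$. Thus $|\tilde v|\ge c$, and (a) follows, using $\Psi(v,v,\xi)=v$. Next,
\begin{equation}\label{gnomonic}
\Psi=\frac{v+y}{|v+y|},\qquad y=\chi^{-1}P(v)\big((1-a)(m-v)+br\xi\big).
\end{equation}
The vector $y$ is an isotropic Gaussian in $v^\perp$, with mean $O(r)$ and standard deviation comparable to $r\le2$. The map $y\mapsto w=(v+y)/|v+y|$ is a diffeomorphism onto the open hemisphere around $v$, with Jacobian $(1+|y|^2)^{-d/2}$. It satisfies $|w-v|\le|y|$, and $|y|\le4|w-v|$ when $\la w,v\ra\ge1/4$. A change of variables gives (b) and (c).
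\end{proof}

Every particle is within $D_n$ of $m_n$, and some particle is at distance at least $D_n/2$. Apply (b) to that particle, conditionally on the new position of another one. Together with (a), this gives
\begin{equation}\label{diam}
D_{n+1}\le C\Xi_nD_n,\qquad \PP_n(D_{n+1}\le uD_n)\le Cu,\qquad \E_ne^{\frac12|\log(D_{n+1}/D_n)|}\le C .
\end{equation}
So \eqref{scheme} is a Markov chain on the configurations of positive diameter.

\subsection{The scheme near consensus}

Let $x=(x^1,\dots,x^N)$ be points of $\RR^{d-1}$, not all equal. The \emph{flat step with center} $z\in\RR^{d-1}$ is
\[
\hat x^i=z+ay^i+br_i\zeta^i,\qquad y^i=x^i-z,\quad r_i=|y^i|,
\]
with independent standard Gaussian vectors $\zeta^i$. The \emph{centered chain} iterates this step, with $z$ always the current arithmetic mean.

\begin{lemma}\label{lem:blow}
Consider a sequence of runs of \eqref{scheme} with fixed $d,a,b,N$. The objective, $\alpha$ and the deterministic initial configuration may vary, and $0<D_0\to0$. After rotating, coupling and passing to a subsequence,
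\[
D_0^{-1}(V_k^i-V_0^1)\to x_k^i\quad\text{almost surely for }k=0,1,
\]
where $x_0$ is deterministic of diameter one, and $x_1$ is a flat step from $x_0$ with some deterministic center. If the objectives are $L$-Lipschitz with $\alpha LD_0\to0$, the convergence holds for all $k$, and $(x_k)$ is the centered chain.
\end{lemma}

\begin{proof}
Rotate so that $V_0^1=o$ is fixed, and use the same noise in all runs. Suppose that $|v-o|\le\epsilon$ and that $m$ is a convex combination of points of $\BS$ within $\epsilon$ of $o$. Then $\la m-v,v\ra=O(\epsilon^2)$ and $P(v)=P(o)+O(\epsilon)$, so \eqref{gnomonic} yields
\begin{equation}\label{flatapprox}
\Psi(v,m,\xi)=m+a(v-m)+b|v-m|P(o)\xi+O\big((1+|\xi|)^2\epsilon^2\big).
\end{equation}
Along a subsequence, $(V_0^i-o)/D_0$ and $(m_0-o)/D_0$ converge to points of $o^\perp\simeq\RR^{d-1}$. This proves the first claim. The second follows by induction, since the ratio of two weights at time $k$ is at most $e^{\alpha LD_k}\to1$.
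\end{proof}

By \eqref{diam}, positive powers and the logarithm of $D_k/D_0$ are uniformly integrable for fixed $k$. This justifies each passage to the limit in expectations when we apply Lemma \ref{lem:blow}.

\section{Global optimization guarantees}\label{sec:global}

\subsection{Main result}\label{sec:setup}

Let $X_n$ be the position of the particle with the lowest energy, taking the lowest index in case of equality. Put
\[
E_n=\EE(X_n),\qquad g_n=|m_n-X_n|\le D_n .
\]
Lemma \ref{lem:step}(a), applied to this particle, gives
\begin{equation}\label{rise}
E_{n+1}\le E_n+CL\,\Xi_ng_n .
\end{equation}
In the setting of Theorem \ref{main} we choose
\[
p=\frac{s+\gamma}2,\qquad q=\frac s2,\qquad
\nu=\begin{cases}2&\text{if $\EE$ is nondegenerate},\\ d-1&\text{otherwise.}\end{cases}
\]
Then $\E A^q<1<\E A^p$. We also set
\[
\kappa_0=\frac{\gamma-p}{\nu+5+2\nu(\nu+4)/(1-p)},\qquad \delta=\alpha^{-\kappa_0}.
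\]
The central step is the following large time estimate for the best particle.

\begin{theorem}\label{thm:leader}
Under the hypotheses of Theorem \ref{main}, there is $C$, depending also on $\EE$, such that for $\alpha\ge C$ and $n\ge\alpha^\gamma/2+C\log(4/D_0)$,
\[
\PP(E_n>2\delta\ \text{ or }\ g_n>\delta)\le C\delta .
\]
\end{theorem}

\subsection{Auxiliary lemmas}

Define $S_p(x)=\sum_{i,j}|x^i-x^j|^p$. A configuration of diameter $D$ satisfies $D^p\le S_p\le N^2D^p$. The first two lemmas concern the flat step, and their constants do not depend on $N$.

\begin{lemma}\label{lem:pd}
For $0<p<1$ and every center $z$,
\[
\E S_p(\hat x)\ge\Big(1-\frac1N\Big)\E[A^p]\,S_p(x),\qquad \E S_p(\hat x)\ge c_pN\sum_ir_i^p .
\]
\end{lemma}

\begin{lemma}\label{lem:log}
Let $0<p<1$, $U=S_p(\hat x)/\E S_p(\hat x)$ and $\Theta=\max_ir_i^p/\sum_ir_i^p$.
\begin{enumerate}
\item[(a)] If $p\le1/4$, then $\E\log U\ge-Cp^2$, with $C$ independent of $p$.
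\item[(b)] $\E\log U\ge-C_p\sqrt\Theta$.
\item[(c)] Let $z$ be the mean of $x$, and define $\hat\Theta$ in the same way from $\hat x$ and its mean. Then $\E\hat\Theta^{1/2}\le C_p(N^{p-1}\log N)^{1/2}$.
\end{enumerate}
\end{lemma}

The next two lemmas concern the scheme \eqref{scheme}.

\begin{lemma}\label{lem:access}
If $D_0\ge\epsilon>0$, then $\PP(\tau_B\le17)\ge c_\epsilon\mu(B)$ for every Borel set $B$.
\end{lemma}

\begin{lemma}\label{lem:contract}
Let $0<q\le1/2$ and $\E A^q<1$. There are $\vartheta<1$ and $f:[0,2]\to[0,1]$ with $cr^q\le f(r)\le Cr^q$, such that $\Phi_n=\sum_if(|V_n^i-X_n|)$ satisfies
\[
\E_n\big[\Phi_{n+1}\mathbf 1_{\{E_{n+1}\le h\}}\big]\le\vartheta\Phi_n+Cg_n^q+C\rho(h)^q\qquad\text{for all }h>0,
\]
where $\rho(h)=\mu(\{\EE\le h\})^{1/(d-1)}$.
\end{lemma}

\subsection{Proof of the large time asymptotic result}

We first show that consensus is unstable.

\begin{proposition}\label{prop:unstable}
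Let $0<p<1$, $\E A^p>1$ and $N\ge N_0(d,a,b,p)$. There are $D_*,c,C>0$ and $J\in\mathbb N$ such that the following hold for all $\alpha$ and all $L$-Lipschitz $\EE$, with $\ell=c/(1+\alpha L)$.
\begin{enumerate}
\item[(a)] If $D_n\le D_*$, then $\E_nS_p(V_{n+1})\ge(1+c)S_p(V_n)$.
\item[(b)] If $D_n\le\ell$, then $\E_n\log(D_{n+J}/D_n)\ge1$.
\item[(c)] If $n\ge C\log(4/D_0)$, then $\E\log(4/D_n)\le C\log(2+\alpha L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the centered chain and $k\ge1$, Lemmas \ref{lem:pd} and \ref{lem:log}(b),(c) give
\[
\E\log\frac{S_p(x_{k+1})}{S_p(x_k)}\ge\log\E A^p+\log\Big(1-\frac1N\Big)-C_p(N^{p-1}\log N)^{1/2}.
\]
Choose $N_0$ so that the right-hand side is positive for all $N\ge N_0$. In particular, $(1-1/N)\E A^p>1$. For $k=0$ the left-hand side is at least $-C$, because $\Theta\le1$. Summing over $k$, we find $J$, independent of $x_0$, such that
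\[
\E\log(\operatorname{diam}x_J/\operatorname{diam}x_0)\ge2.
\]
If (b) failed for every $c$, there would be a sequence of counterexamples with $(1+\alpha L)D_0\to0$. By Lemma \ref{lem:blow}, this contradicts the last inequality. Likewise, if (a) failed for all $D_*$ and $c$, Lemma \ref{lem:blow} would give a flat step with $\E S_p(\hat x)\le S_p(x)$, contrary to Lemma \ref{lem:pd}.

For (c), put $Y=\log(D_{n+J}/D_n)$. By \eqref{diam}, $\E_ne^{|Y|/2}\le C$. Thus for a small fixed $t>0$, (b) gives $\E_ne^{-tY}\le1-t+Ct^2\le1-t/2$ when $D_n\le\ell$. In all cases, therefore,
\[
\E_nD_{n+J}^{-t}\le(1-t/2)D_n^{-t}+C\ell^{-t}.
\]
Iterating, and using \eqref{diam} for the remaining steps, we get $\E D_n^{-t}\le Ce^{-cn}D_0^{-t}+C\ell^{-t}$. Jensen's inequality proves (c).
\end{proof}

For a set $I$ of times, define the clock $\Lambda(I)=\sum_{n\in I}D_n^p$.

\begin{proposition}\label{prop:clock}
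Under the same hypotheses, every stopping time $\tau$ satisfies
\begin{align}
\E\tau&\le C\log(4/D_0)+C(1+\alpha L)^p\,\E\Lambda[0,\tau),\label{time}\\
\E\Lambda[0,\tau)&\le C+C\,\E\#\{n<\tau:D_n>D_*\}.\label{clock}
\end{align}
Moreover, for every Borel set $B$,
\begin{equation}\label{hit}
\E\Lambda[0,\tau_B)\le C/\mu(B).
\end{equation}
\end{proposition}

\begin{proof}
By monotone convergence we may assume that $\tau$ is bounded. The process $F_n=\sum_{j=0}^{J-1}\E_n\log(2/D_{n+j})$ is nonnegative, and $F_0\le C\log(4/D_0)$. By Proposition \ref{prop:unstable}(b) and \eqref{diam},
\[
\E_nF_{n+1}-F_n=-\E_n\log(D_{n+J}/D_n)\le-1+C(D_n/\ell)^p .
\]
Summing over $n<\tau$ gives \eqref{time}. Similarly, $S_p(V_n)$ is bounded, and Proposition \ref{prop:unstable}(a) gives
\[
\E_nS_p(V_{n+1})-S_p(V_n)\ge cD_n^p-C\mathbf 1_{\{D_n>D_*\}}.
\]
This proves \eqref{clock}. By Lemma \ref{lem:access}, after any time with $D_n>D_*$ the set $B$ is hit within $17$ steps with conditional probability at least $c\mu(B)$. The expected number of such times before $\tau_B$ is thus at most $17/(c\mu(B))$, and \eqref{hit} follows.
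\end{proof}

From here through the proof of Theorem \ref{main}, we work in the setting of Section \ref{sec:setup}, and constants may depend on $\EE$. Let $\KK_h$ be the set of configurations with $h/4<E\le h$ and $g\le\sqrt h$. Let $\tau_h$ be the first time at which the chain is outside $\KK_h$.

\begin{proposition}\label{prop:inputs}
For all intervals $I\subset[0,h_*]$, all $h\in(0,h_*]$ and all initial configurations,
\begin{gather}
\PP\big(\EE(\Psi(v,m,\xi))\in I\big)\le C|I|^\gamma|v-m|^{-\nu},\qquad \rho(h)\le Ch^{\gamma/\nu},\label{land}\\
\E\Lambda[0,\tau_h)\le Ch^{-\nu}.\label{exit}
\end{gather}
\end{proposition}

\begin{proof}
With $\nu=d-1$, \eqref{land} follows from Lemma \ref{lem:step}(b) and Assumption \ref{assu}. The set $B=\{\EE\le h/4\}$ contains a cap of radius $ch$, and $\tau_h\le\tau_B$. So \eqref{hit} gives \eqref{exit}. The value $\nu=2$ for nondegenerate objectives is obtained in Section \ref{sec:levels}.
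\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:leader}]
Throughout the proof $\alpha$ is large. Set
\[
\eta=\delta^{(\nu+4)/(1-p)},\qquad T=\lceil\alpha^p\delta^{-\nu-3}\rceil,\qquad W=\{n-T,\dots,n\}.
\]
The definition of $\kappa_0$ says that $\alpha^{p-\gamma}=\delta^{\nu+5}\eta^{2\nu}$. Hence
\begin{equation}\label{sizes}
T\le2\alpha^\gamma\delta^2\eta^{2\nu}\le\alpha^\gamma/4,\qquad \alpha^{-1}\le\eta^2,\qquad \eta\le\delta^5 .
\end{equation}
In particular, $n-T\ge1$ and Proposition \ref{prop:unstable}(c) applies at time $n-T$. Define the levels $h_j=2^{-j-1}h_*$ for $0\le j\le j_*$, where $h_{j_*}\in[\delta,2\delta)$.

\emph{Step 1: a good event.} We claim that, with probability at least $1-C\delta$, the following four properties hold.
\begin{enumerate}
\item[(G1)] $\Xi_k\le1/\delta$ for $n-T-1\le k\le n$.
\item[(G2)] If $k\in W$ and $E_k\le h_0$, then $g_k\le\eta$.
\item[(G3)] $\Lambda(I)\le\delta^{-\nu-1}$ for every interval $I\subset W$ during which the chain stays in one of the sets $\{E>h_0/2\},\KK_{h_0},\dots,\KK_{h_{j_*}}$.
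\item[(G4)] $\Lambda(W)\ge\delta^{-\nu-2}$.
\end{enumerate}
Since $T$ is bounded by a power of $1/\delta$, Gaussian tails take care of (G1).

For (G2), put $t=\alpha^{-1}\log\alpha\le h_0$. Say that there is a \emph{tie} at time $k$ if, for some $i\ne j$,
\[
|V_{k-1}^i-m_{k-1}|\ge\eta^2,\qquad \EE(V_k^i)\le h_*,\qquad |\EE(V_k^i)-\EE(V_k^j)|\le t .
\]
Condition on the past and on $V_k^j$, and apply \eqref{land}. By \eqref{sizes}, the probability of a tie in $W$ is at most
\[
CTt^\gamma\eta^{-2\nu}\le C\delta^2\log\alpha\le C\delta.
\]
Suppose that there is no tie, that (G1) holds, and that $E_k\le h_0$. If a particle other than the best one has energy at most $E_k+t$, then both were within $\eta^2$ of $m_{k-1}$ at time $k-1$. By Lemma \ref{lem:step}(a), they are within $C\eta^2/\delta$ of each other at time $k$. Every particle with energy above $E_k+t$ has normalized weight at most $e^{-\alpha t}=1/\alpha$. Thus $g_k\le C\eta^2/\delta+2N/\alpha\le\eta$.

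For (G3) we use Khasminskii's iteration argument. By \eqref{hit} and \eqref{exit}, the exit time $\tau$ of each listed set satisfies $\E\Lambda[0,\tau)\le M:=C\delta^{-\nu}$ from every starting point. The increments of the clock are at most $2$. Markov's inequality and the strong Markov property therefore give
\[
\PP\big(\Lambda[0,\tau)>l(2M+2)\big)\le2^{-l},\qquad l\in\mathbb N.
\]
A union bound over the set and the left endpoint of $I$ shows that (G3) fails with probability at most $CT(j_*+2)e^{-c/\delta}\le C\delta$.

For (G4), start the clock at time $n-T$, and let $\tau$ be the number of steps it needs to reach $\delta^{-\nu-2}$. By \eqref{time} and Proposition \ref{prop:unstable}(c),
\[
\E\tau\le C\log\alpha+C\alpha^p(\delta^{-\nu-2}+2)\le C\delta T .
\]
Hence $\PP(\tau>T)\le C\delta$. From now on we assume (G1)--(G4).

\emph{Step 2: the energy does not double.} Let $h$ be one of the levels, and suppose that $E_k\le h/2$ for some $k\in W$. We claim that $E_l\le h$ for $k\le l\le n$.

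Otherwise, let $l$ be the first later time with $E_l>h$, and let $k'$ be the last time before $l$ with $E_{k'}\le h/2$. For $k'\le i<l$, (G2) gives $g_i\le\min\{\eta,D_i\}\le\eta^{1-p}D_i^p$. Since $\eta\le\sqrt h$, the chain lies in $\KK_h$ for $k'<i<l$. By \eqref{rise}, (G1) and (G3),
\[
\delta/2\le E_l-E_{k'}\le C\delta^{-1}\eta^{1-p}\big(2+\delta^{-\nu-1}\big)\le C\delta^2 .
\]
This is impossible for large $\alpha$.

\emph{Step 3: descent.} Let $k_j$ be the first time in $W$ with $E_{k_j}\le h_j/2$, and put $k_j=n+1$ if there is none. On $[n-T,k_0)$ the chain lies in $\{E>h_0/2\}$. By Step 2 and (G2), it lies in $\KK_{h_j}$ on $[k_j,k_{j+1})$. Hence (G3) gives
\[
\Lambda[n-T,k_{j_*})\le(j_*+1)\delta^{-\nu-1}<\delta^{-\nu-2}.
\]
By (G4), $k_{j_*}\le n$. Step 2 now yields $E_n\le h_{j_*}<2\delta$, and (G2) yields $g_n\le\eta\le\delta$.
\end{proof}

\subsection{Proof of the main results}

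\begin{proof}[Proof of Theorem \ref{main}]
Take $N_0$ from Proposition \ref{prop:unstable}. The left-hand side of \eqref{new} is at most $4$, so we may assume that $\alpha$ is large. Apply Lemma \ref{lem:contract} with $h=2\delta$. By Theorem \ref{thm:leader}, \eqref{land} and the bound $\Phi_n\le N$,
\[
\E\Phi_{n+1}\le\vartheta\,\E\Phi_n+C\big(\delta+\delta^q+\delta^{q\gamma/\nu}\big)
\qquad\text{for }n\ge\alpha^\gamma/2+C\log(4/D_0).
\]
After at least $\alpha^\gamma/2-1$ further steps we have $\E\Phi_n\le C\delta^{q\gamma/\nu}$. Also $\max_i|V_n^i-X_n|^2\le C\Phi_n$. Inverse continuity and Theorem \ref{thm:leader} give $\E\dist(X_n,\MM)^2\le C(\delta^{2\beta}+\delta)$. Choosing $v^*$ nearest to $X_n$, we obtain \eqref{new} with
\[
\kappa=\kappa_0\min\{2\beta,\ q\gamma/\nu\}.
\]
In the nondegenerate case $(\beta,\gamma,\nu)=(1/2,1,2)$, so $\kappa$ depends only on $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
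(i) Choose $p\in(1,2]$ with $\|A\|_{L^p}<1$, and let $Q(x)=\sum_i|x^i-\bar x|^p$, where $\bar x$ is the mean. After a centered flat step, the deviations from the new mean are
\begin{equation}\label{centered}
\hat y^i=(ay^i+br_i\zeta^i)-\frac bN\sum_jr_j\zeta^j .
\end{equation}
Minkowski's inequality and $(\sum_j r_j^2)^{1/2}\le Q(x)^{1/p}$ give
\[
(\E Q(\hat x))^{1/p}\le\big(\|A\|_{L^p}+b\|\zeta\|_{L^p}N^{1/p-1}\big)Q(x)^{1/p}.
\]
The factor is less than one for large $N$. Arguing by contradiction with Lemma \ref{lem:blow}, we find $\vartheta<1$ and $\ell=c'/(1+\alpha L)$ such that $\E_nQ(V_{n+1})\le\vartheta Q(V_n)$ whenever $D_n\le\ell$.

Let $\tau$ be the first time with $D_n>\ell$. Then $\E[Q(V_n)\mathbf 1_{\{n\le\tau\}}]\le\vartheta^nQ(V_0)$. Since $Q(V_n)$ is comparable to $D_n^p$, Jensen's inequality gives $\E\sum_{n\le\tau}D_n\le CD_0$. Consequently $\PP(\tau<\infty)\le CD_0/\ell$. By Lemma \ref{lem:step}(a), the distance travelled by the first particle up to time $\tau$ has mean at most $CD_0$. So, outside an event of probability $CD_0/\ell+CD_0/\epsilon$, we have $\tau=\infty$, $D_n\to0$, and the whole path of the first particle has length at most $\epsilon$. This proves (i).

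(ii) The first bound combines \eqref{time} and \eqref{hit}. Taking $\tau=n$ in \eqref{time} and \eqref{clock} and letting $n\to\infty$ gives $\limsup_n\PP(D_n>D_*)\ge c(1+\alpha L)^{-p}$. The second bound follows, because
\begin{equation}\label{offsphere}
1-|\bar V_n|\ge\frac{1-|\bar V_n|^2}2=\frac1{4N^2}\sum_{i,j}|V_n^i-V_n^j|^2\ge\frac{D_n^2}{2N^2}.
\end{equation}

(iii) By Lemmas \ref{lem:pd} and \ref{lem:log}(a) and Jensen's inequality, every flat step satisfies
\[
\E\log\frac{S_p(\hat x)}{S_p(x)}\ge p\,\E\log A-Cp^2+\log\Big(1-\frac1N\Big).
\]
This is positive if we first fix $p$ small and then take $N$ large. Lemma \ref{lem:blow} and \eqref{diam} then give $D_*>0$ such that
\[
\E_n\log\frac{S_p(V_{n+1})}{S_p(V_n)}\ge c-C\mathbf 1_{\{D_n>D_*\}}.
\]
As $\log S_p(V_n)$ is bounded above, summation yields $\limsup_n\PP(D_n>D_*)\ge c/C$. We conclude by \eqref{offsphere}.
\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

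\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:pd}]
By scaling and rotation invariance, $|u|^p=c_p\int_{\RR^{d-1}}(1-\cos\la\omega,u\ra)|\omega|^{1-d-p}d\omega$ with $c_p>0$. Writing $\theta=b^2|\omega|^2/2$, we obtain
\[
H(u,t):=\E|u+b\sqrt t\,\zeta|^p=c_p\int\big(1-e^{-\theta t}\cos\la\omega,u\ra\big)|\omega|^{1-d-p}d\omega .
\]
Put $H_{ij}=H(a(y^i-y^j),r_i^2+r_j^2)$ for all $i,j$. Then
\[
\E S_p(\hat x)=\sum_{i\ne j}H_{ij},\qquad \E[A^p]S_p(x)=\sum_{i,j}H\big(a(y^i-y^j),|y^i-y^j|^2\big).
\]
Thus $\sum_{i,j}H_{ij}-\E[A^p]S_p(x)$ is the integral, against $c_p|\omega|^{1-d-p}d\omega$, of
\[
\sum_{i,j}e^{-\theta r_i^2}e^{-\theta r_j^2}\cos\la a\omega,y^i-y^j\ra\,\big(e^{2\theta\la y^i,y^j\ra}-1\big).
\]
The cosine matrix is positive semidefinite. So is the matrix given by the last factor, by its power series and the Schur product theorem. By the same theorem their entrywise product is positive semidefinite, so the sum is nonnegative. Hence $\sum_{i,j}H_{ij}\ge\E[A^p]S_p(x)$.

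It remains to remove the diagonal. Since $\cos\le1$ and $H(0,t)=ct^{p/2}$ is concave in $t$,
\[
H_{ij}\ge H(0,r_i^2+r_j^2)\ge\tfrac12(H_{ii}+H_{jj}).
\]
Therefore $\sum_{i\ne j}H_{ij}\ge(N-1)\sum_iH_{ii}$. This gives $\sum_{i\ne j}H_{ij}\ge(1-1/N)\sum_{i,j}H_{ij}$, and so the first assertion. Since $H_{ii}=cr_i^p$, it also gives the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:log}]
The variable $U$ is a deterministic convex combination of the variables $U_{ij}=|\hat x^i-\hat x^j|^p/H_{ij}$, where $i\ne j$ and $r_i+r_j>0$. Each $U_{ij}$ has the law of $e^{pY}/\E e^{pY}$, where $Y=\log|t\mathbf u+\zeta|$ and $0\le t\le\sqrt2a/b$. Uniformly in such $t$, we have $\E e^{|Y|/2}+\E e^Y\le C$.

(a) For $p\le1/4$ we have $\log\E e^{pY}\le p\,\E Y+Cp^2$. So $\E\log U_{ij}\ge-Cp^2$, and concavity of the logarithm proves (a).

(b) The function $(\log^-)^2$ is convex, so $\E(\log^-U)^2\le\max_{i,j}\E(\log^-U_{ij})^2\le C$. For $u>0$ we have $u-1-\log u\le|u-1|(1+\log^-u)$. Since $\E U=1$, the Cauchy--Schwarz inequality gives $-\E\log U\le C\sqrt{\operatorname{Var}U}$.

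Replacing $\zeta^i$ by an independent copy $\tilde\zeta^i$ changes $S_p(\hat x)$ by at most $2N(br_i|\zeta^i-\tilde\zeta^i|)^p$. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, the variance is at most half the sum of the mean squares of these changes. With Lemma \ref{lem:pd}, this gives
\[
\operatorname{Var}U\le C\frac{\sum_ir_i^{2p}}{(\sum_ir_i^p)^2}\le C\Theta .
\]

(c) Let $R=\max_ir_i$. In \eqref{centered}, each $br_j\zeta^j$ has a coefficient of modulus at least $1/N$. So $\hat y^i$ is an isotropic Gaussian with standard deviation at least $bR/N$. As $p<1\le d-1$, it follows that $\E|\hat y^i|^{-p}\le C(N/R)^p$. Also, $\max_i|\hat y^i|\le R(1+2b\max_j|\zeta^j|)$, whence $\E\max_i|\hat y^i|^p\le CR^p\log N$. The inequality between the arithmetic and harmonic means gives
\[
\hat\Theta\le\max_i|\hat y^i|^p\cdot N^{-2}\sum_i|\hat y^i|^{-p}.
\]
By Cauchy--Schwarz, $(\E\hat\Theta^{1/2})^2\le CN^{p-1}\log N$.
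\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:access}]
We may assume $\epsilon\le1/10$. Write $\angle$ for the geodesic distance. By Fubini's theorem there is $w$ such that $B'=\{v\in B:\angle(v,w)\le1/4\}$ has $\mu(B')\ge c\mu(B)$.

Consider two particles at positions $v,v'$ with $|v-v'|\ge\epsilon$. One of them, say $v$, is at distance at least $\epsilon/2$ from the consensus point. Since $\cos(5/4)>1/4$, Lemma \ref{lem:step}(c) shows that its next position has density at least $c_\epsilon$ on $\{\angle(\cdot,v)\le5/4\}$. If $\angle(v,w)\le1$, it lands in $B'$ with probability at least $c_\epsilon\mu(B')$.

Otherwise, consider the points at angles $1/2$ and $1$ from $v$ on a shortest arc to $w$. One of them is at angle at least $1/4$ from $v'$. With probability at least $c_\epsilon$, the first particle lands within angle $1/16$ of that point. Independently, the second particle moves by an angle of at most $1/16$ with probability at least $c$. Indeed, this is trivial if its distance $r$ from the consensus point is zero, and otherwise it follows from Lemma \ref{lem:step}(c) on the cap of radius $\min\{r,1/20\}$.

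On this event the two particles are again at distance at least $\epsilon$, and the sum of their angles to $w$ has dropped by at least $3/8$. That sum is at most $2\pi$, so this alternative can occur at most $16$ times in succession. The Markov property completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
For $v,x\in\BS$ put $r=|v-x|$ and $\hat r=|\Psi(v,x,\xi)-x|$. By \eqref{flatapprox} with $o=m=x$, we have $\E\hat r^q\le\E[A^q]r^q+Cr^{2q}$. So there are $\vartheta_0<1$ and $r_0\in(0,1]$ such that $\E\hat r^q\le\vartheta_0r^q$ for $r\le r_0$. For $r\ge r_0$, Lemma \ref{lem:step}(c) shows that the angle to $x$ decreases by at least $r_0/4$ with probability at least $c_1>0$. On that event $\hat r^q\le r^q-c_2$, with $c_2>0$.

Choose $K$ with $c_1e^{Kc_2}\ge2$, and let $f(r)=1-e^{-Kr^q}$. For $r\ge r_0$ we get $\E f(\hat r)\le f(r)-e^{-Kr^q}$. For $r\le r_0$, Jensen's inequality gives $\E f(\hat r)\le1-e^{-K\vartheta_0r^q}$. The ratio of the last expression to $f(r)$ is continuous and less than one on $(0,r_0]$, and it tends to $\vartheta_0$ as $r\to0$. Hence $\E f(\hat r)\le\vartheta f(r)$ for all $r\in[0,2]$, with some $\vartheta<1$.

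Since $|f(r)-f(r')|\le K|r-r'|^q$, Lemma \ref{lem:step}(a) gives
\[
f(|V_{n+1}^i-X_{n+1}|)\le f\big(|\Psi(V_n^i,X_n,\xi_n^i)-X_n|\big)+C\Xi_n^qg_n^q+K|X_{n+1}-m_n|^q .
\]
The point $X_{n+1}$ is one of the $V_{n+1}^j$. With $r_j=|V_n^j-m_n|$, Lemma \ref{lem:step}(a),(b) and Cauchy--Schwarz yield
\begin{align*}
\E_n\big[|X_{n+1}-m_n|^q\mathbf 1_{\{E_{n+1}\le h\}}\big]
&\le C\sum_jr_j^q\,\PP_n\big(\EE(V_{n+1}^j)\le h\big)^{1/2}\\
&\le C\sum_{j:\,r_j>0}r_j^q\min\{1,\rho(h)/r_j\}^{(d-1)/2}\le C\rho(h)^q .
\end{align*}
The last step uses $q\le(d-1)/2$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{Level sets and nondegenerate minimizers}\label{sec:levels}

In this section constants may depend on $\EE$.

\begin{lemma}\label{lem:smooth}
Let $\EE\in C^k(\BS)$ be nonconstant and satisfy item 2 of Assumption \ref{assu}, with an integer $k\ge1/\beta$. Then item 3 holds with $\gamma=1/k$.
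\end{lemma}

\begin{proof}
Call a minimizer flat if all derivatives of order at most $k$ vanish there. We show that $\EE$ vanishes near each flat minimizer. The set of flat minimizers is then open and closed, and hence empty.

Work in a chart centered at a flat minimizer, and let $\varphi$ be the Euclidean distance to the zero set of $\EE$. Near $0$ we have $c\varphi(x)^k\le\EE(x)=o(|x|^k)$. Fix $\epsilon\in(0,1/2]$, to be chosen, and a closed ball around $0$ on which $\varphi(x)\le\epsilon|x|/4$.

Suppose that there are points $x_0\to0$ with $\varphi(x_0)>0$. Let $x_1$ maximize $\varphi(x)-\epsilon|x-x_0|$ over this ball, and put $t=\varphi(x_1)>0$. Then $\epsilon|x_1-x_0|\le t\le\epsilon|x_1|/4$. So the ball $B=B(x_1,t/\epsilon)$ and its concentric double $2B$ lie in $B(0,2|x_0|)$. By maximality, $\varphi\le2t$ on $B$.

Let $\Pi$ be the Taylor polynomial of $\EE$ of degree $k-1$ at $x_1$. By flatness, $\sup_{2B}|\EE-\Pi|=o(t^k)$ as $x_0\to0$. Equivalence of norms on polynomials gives $\sup_{2B}|\nabla\Pi|\le C_{k,d}(\epsilon/t)\sup_B|\Pi|$. Each point of $B$ is within $2t$ of a zero of $\EE$ in $2B$, so
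\[
\sup_B|\Pi|\le o(t^k)+2C_{k,d}\,\epsilon\sup_B|\Pi| .
\]
For $\epsilon\le1/(4C_{k,d})$ we get $\EE(x_1)=\Pi(x_1)=o(t^k)$. This contradicts $\EE(x_1)\ge ct^k$.

Thus each minimizer has a coordinate box on which $|\partial_1^j\EE|\ge c$ for some $1\le j\le k$, after a rotation of the coordinates. We use the sublevel estimate \cite[Section 2]{CCW}: if $u\in C^j$ and $|u^{(j)}|\ge1$ on an interval, then $\{|u|\le t\}$ has length at most $C_jt^{1/j}$. Apply it on each line in the first coordinate direction, to $\EE$ minus the midpoint of $I$, and integrate over the other coordinates. Finitely many boxes cover $\{\EE\le h_*\}$ for small $h_*$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:nondeg}
A nondegenerate objective satisfies Assumption \ref{assu} with $\beta=1/2$ and $\gamma=1$, and it satisfies \eqref{land} with $\nu=2$.
\end{lemma}

\begin{proof}
Use geodesic polar coordinates $(t,\omega)$, $\omega\in\mathbb S^{d-2}$, near a minimizer. For small $t$ we have $ct^2\le\EE\le Ct^2$ and $\partial_t\EE\ge ct$. With compactness, this gives $\beta=1/2$ and $\rho(h)\le C\sqrt h$. Take $h_*$ so small that these neighborhoods cover $\{\EE\le h_*\}$.

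In the coordinates $(h,\omega)$ with $h=\EE$, we have $d\mu\le Ch^{(d-3)/2}\,dh\,d\omega$. For fixed $h$, the directions of the points lying in a ball $B(v,R)$ form a set of diameter at most $CR/\sqrt h$. Its measure is at most $C\min\{1,R/\sqrt h\}^{d-2}\le C(R/\sqrt h)^{d-3}$. Therefore
\[
\mu\big(\EE^{-1}(I)\cap B(v,R)\big)\le C|I|R^{d-3}.
\]
Taking $R=3$ gives $\gamma=1$. With $r=|v-m|$, Lemma \ref{lem:step}(b) now gives
\[
\PP\big(\EE(\Psi(v,m,\xi))\in I\big)\le Cr^{1-d}\sum_{l\ge1}e^{-(l-1)}|I|(lr)^{d-3}\le C|I|r^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{exit} for nondegenerate objectives]
The bound $Ch^{1-d}$ is already known, so we may assume that $h$ is small. Put $\varrho=\sqrt h$ and $R=\varrho^{1-1/d}$, and let $K\ge1$ be a large constant. For small $h$ we have $K\varrho<\min\{R,D_*\}$. We describe an attempt to leave $\KK_h$ in three stages.

First, let $\tau'$ be the first time with $D_n\le K\varrho$. For $n<\tau'\wedge\tau_h$ we have $g_n\le\varrho$ and $\Phi_n\ge c(K\varrho)^q$. For $K$ large, Lemma \ref{lem:contract} gives
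\[
\E_n\big[\Phi_{n+1}\mathbf 1_{\{n+1<\tau_h\}}\big]\le\vartheta\Phi_n+C\varrho^q\le\Phi_n-\varrho^q .
\]
Hence $\E(\tau'\wedge\tau_h)\le N\varrho^{-q}$.

Second, if $\tau'<\tau_h$, condition on the past at $\tau'$, and let $\tau''$ be the next time with $D_n>K\varrho$. By \eqref{clock}, $\E\Lambda[\tau',\tau'')\le C$, and by \eqref{time}, $\tau''$ is finite almost surely. By \eqref{diam} and Markov's inequality, for small $h$,
\[
\PP(D_{\tau''}>R)\le C\,\E\sum_{\tau'\le n<\tau''}(D_n/R)^{2d}\le C_K\varrho^{2-p}\,\E\Lambda[\tau',\tau'')\le\tfrac12 .
\]

Third, suppose that $\tau''<\tau_h$ and $D:=D_{\tau''}\le R$. Some particle is at a distance between $D/2$ and $D$ from the consensus point. It is within $D+C\varrho\le CD$ of a minimizer, and $\EE\le h/4$ on the cap of radius $c\varrho$ around that minimizer. By Lemma \ref{lem:step}(c), the particle lands in this cap with probability at least $c(\varrho/R)^{d-1}\ge c\varrho$.

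An attempt, stopped at $\tau_h$, thus advances the clock by at most $C\varrho^{-q}$ on average, and it ends with an exit from $\KK_h$ with probability at least $c\varrho$. Both bounds are uniform in the starting point. Repeating attempts, we obtain $\E\Lambda[0,\tau_h)\le C\varrho^{-1-q}\le Ch^{-2}$.
\end{proof}

\section{Conclusions}

With a fixed time step and a fixed, sufficiently large number of particles, the scheme \eqref{scheme} has three regimes. If $\E A<1$, it can freeze near any point. If $\E\log A>0$, it explores the whole sphere but does not concentrate. In between, for nondegenerate objectives, the whole swarm approaches a global minimizer from every configuration of positive diameter, up to an error that is polynomially small in $\alpha$. For other objectives satisfying Assumption \ref{assu}, the same holds in the part \eqref{window} of this range.

We have not treated the boundary cases $\E A=1$ and $\E\log A=0$. The optimal exponent $\kappa$, the growth of $N_0$ with the dimension, and the sharpness of the condition $\E A^\gamma>1$ for $\gamma<1$ also remain open.

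\end{document}
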